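# A short proof of the consistency of SVM on derivatives of sampled curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Villa and Rossi stated that a Support Vector Machine (SVM) trained on the derivatives of smoothing splines reaches the Bayes error when the sample, and then the sampling grid, grows. We give a short, self-contained proof in which one elementary lemma governs both limits. It uses no explicit formula or error bound for splines, no martingale, no covering number and no earlier consistency theorem. The conditions on the smoothing parameter and on the covering numbers disappear. The original statement needs some corrections, which we justify by counterexamples.

## Introduction

Functional data analysis [5, 11] deals with observations that are curves. These curves are recorded at finitely many points, and their derivatives often separate the classes better than their values do. SVM were adapted to this setting by projection on a Hilbert basis in [12], by spline interpolation in [17] and by spline smoothing in [18]. Our subject is Theorem 2 of [18], the consistency of the last method.

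The proof is not included in [18]. The published argument [13] combines the Kimeldorf–Wahba formula for smoothing splines [6], Ragozin's error bound [9] and the convergence of the discretized Bayes errors. It takes finite dimensional consistency as an input, which for SVM is Steinwart's theorem [15]. The shortest related argument that we know is that of [17], for interpolating splines. It avoids error bounds, but rests on an explicit spline formula, on martingale convergence (as in [2]) and again on [15], where most of the work lies.

The proof below needs none of these results. It approximates the Bayes classifier by a continuous function. Such a function is almost unchanged by a fine discretization, and on a fixed grid a universal kernel can reproduce it. Of the smoothing spline, we use only that it is a one-to-one linear function of the sampled values.

The tools are classical, and the contribution is the shorter route. Comparing the error with a surrogate risk comes from [16, 19], clipping and bounding the offset appear in [3], and the Rademacher estimate follows [1], with the contraction principle of [7] proved as in [8]. The projections of Section 2.2 are those of [17], and the stability of the Bayes error under small perturbations goes back to [4].

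Section 1 treats SVM in finite dimension, and Sections 2.1 and 2.2 prove the theorem. Read literally, the statement printed in [18] is false. Section 2.3, which the proof does not use, explains each correction.

## 1 SVM classifiers in finite dimension

### 1.1 Definitions

Let $(Z,Y)$ be a random pair in $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a metric space, and let $(z_i,y_i)_{i\le n}$ be independent copies of it. The error of a classifier is $L\phi=\mathbb P(\phi(Z)\ne Y)$, computed conditionally on the sample. The Bayes error is $L^*=\inf_\phi L\phi$.

Let $K(z,z')=\langle\psi(z),\psi(z')\rangle$ be a kernel and put $f_{w,b}=\langle w,\psi(\cdot)\rangle+b$. The SVM minimizes $\|w\|^2+C\sum_i\xi_i$ subject to $\xi_i\ge0$ and $y_if_{w,b}(z_i)\ge1-\xi_i$. Equivalently, it minimizes
$$J(w,b)=\frac{\|w\|^2}{nC}+\frac1n\sum_{i=1}^n\bigl(1-y_if_{w,b}(z_i)\bigr)_+ .$$
We write $(w_n,b_n)$ for any measurable choice of minimizer, $f_n=f_{w_n,b_n}$ and $\phi_n=\operatorname{Sign}f_n$, with $\operatorname{Sign}0=1$.

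Following [14], a continuous kernel on a compact set is *universal* if the functions $f_{w,0}$ are uniformly dense in the continuous functions. A kernel on $\mathbb R^N$ is universal if this holds on every compact subset.

### 1.2 Universal consistency

For a measurable function $f$, put $\bar f=\max(-1,\min(1,f))$ and
$$R(f)=1-\mathbb E\,Y\bar f(Z),\qquad R_n(f)=1-\frac1n\sum_{i=1}^n y_i\bar f(z_i).$$

**Lemma 1.** *On any metric space $\mathcal X$,*
$$L(\operatorname{Sign}f)-L^*\le R(f)-2L^* ,$$
*and the right-hand side can be made arbitrarily small with a continuous $f:\mathcal X\to[-1,1]$.*

*Proof.* Let $\eta(z)=\mathbb E(Y\mid Z=z)$ and $\phi^*=\operatorname{Sign}\eta$. We have $R(f)=1-\mathbb E(\eta\bar f)$, and $R(\phi)=2L\phi$ for a classifier $\phi$. Hence $2L^*=1-\mathbb E|\eta|$ and
$$R(f)-2L^*=\mathbb E\bigl(|\eta|\,|\phi^*-\bar f|\bigr).$$
Apply this identity to $f$ and to $\operatorname{Sign}f$. The first claim follows from $|\phi^*-\operatorname{Sign}f|\le2|\phi^*-\bar f|$. The second follows because bounded continuous functions are dense in $L^1$ of a Borel probability on a metric space, and clipping does not increase the distance to $\phi^*$. ∎

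**Proposition 1.** *Let $\mathcal X$ be compact and $K$ universal. If $C=C_n$ satisfies $nC_n\to\infty$ and $C_n\to0$, then $\mathbb E\,L\phi_n\to L^*$.*

*Proof.* Put $\kappa=\sup_z\|\psi(z)\|$ and $r=\sqrt{nC}$. Since $J(w_n,b_n)\le J(0,0)=1$, we have $\|w_n\|\le r$. If $|b_n|>1+\kappa r$, reduce $|b_n|$ to $1+\kappa r$. The function $f_n$ keeps its constant sign and still satisfies $|f_n|\ge1$, so $\phi_n$ is unchanged and $J$ does not increase. We may therefore assume that $f_n$ belongs to
$$\mathcal G=\{f_{w,b}:\ \|w\|\le r,\ |b|\le1+\kappa r\}.$$
Let $\Delta_n=\sup_{f\in\mathcal G}\,(R(f)-R_n(f))$. For any fixed $f=f_{w,0}$ with $|f|\le1$,
$$R_n(f_n)\le J(w_n,b_n)\le J(w,0)=R_n(f)+\frac{\|w\|^2}{nC}.$$
Taking expectations and using Lemma 1, we get
$$0\le\mathbb E\,L\phi_n-L^*\le\bigl(R(f)-2L^*\bigr)+\frac{\|w\|^2}{nC}+\mathbb E\Delta_n. \tag{1}$$
Every continuous $g:\mathcal X\to[-1,1]$ is a uniform limit of such functions $f$: approximate $(1-\epsilon)g$ within $\epsilon$. By Lemma 1, the first term can thus be made arbitrarily small. The second tends to $0$ for fixed $f$. It remains to show that $\mathbb E\Delta_n\to0$.

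Take an independent copy $(z_i',y_i')_i$ of the sample and independent uniform signs $\sigma_i$. Use Jensen's inequality, and exchange the $i$th points of the two samples when $\sigma_i=-1$:
$$n\,\mathbb E\Delta_n\le\mathbb E\sup_{f\in\mathcal G}\sum_i\sigma_i\bigl(y_i\bar f(z_i)-y_i'\bar f(z_i')\bigr)\le2\,\mathbb E\sup_{f\in\mathcal G}\sum_i\sigma_i\bar f(z_i).$$
In the last step the labels are absorbed into the signs.

The bars can now be removed one at a time. Fix everything except $\sigma_i$, and let $A(f)$ be the sum of the other terms. Adding the suprema for $\sigma_i=1$ and $\sigma_i=-1$ gives
$$\sup_{f,g\in\mathcal G}\bigl(A(f)+A(g)+\bar f(z_i)-\bar g(z_i)\bigr)\le\sup_{f,g\in\mathcal G}\bigl(A(f)+A(g)+|f(z_i)-g(z_i)|\bigr).$$
By symmetry in $f$ and $g$, the absolute value can be dropped. This leaves the left-hand side without its bars. Consequently, by the Cauchy–Schwarz inequality,
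$$\mathbb E\Delta_n\le\frac2n\Bigl(r\,\mathbb E\Bigl\|\sum_i\sigma_i\psi(z_i)\Bigr\|+(1+\kappa r)\,\mathbb E\Bigl|\sum_i\sigma_i\Bigr|\Bigr)\le4\kappa\sqrt C+\frac2{\sqrt n}\longrightarrow0 .\qquad∎$$

## 2 Classifying sampled curves through their derivatives

### 2.1 Representing the curves

The predictor $X$ now takes its values in the Sobolev space $\mathcal H^m$ of $[0,1]$, with $m\ge1$, and $L^*$ is the Bayes error of $(X,Y)$. The boundary conditions $B^1,\dots,B^m$ are continuous linear forms that vanish together on no nonzero polynomial of degree less than $m$. With
$$\langle h,g\rangle_{\mathcal H^m}=\int_0^1D^mh\,D^mg+\sum_{j=1}^mB^jh\,B^jg,$$
$\mathcal H^m$ is a Hilbert space on which the evaluations $h\mapsto h(t)$ are continuous.

Let $\tau_1\subset\tau_2\subset\cdots$ be finite subsets of $[0,1]$, with $N=N_d=|\tau_d|\ge m$. A curve $x$ is observed through $\mathbf x=(x(t))_{t\in\tau_d}$. For $\lambda_d>0$, the smoothing spline $S_du$ of $u\in\mathbb R^N$ minimizes
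$$\frac1N\sum_{t\in\tau_d}(u_t-h(t))^2+\lambda_d\int_0^1(D^mh)^2,\qquad h\in\mathcal H^m. \tag{2}$$

**Lemma 2.** *The map $S_d$ is well defined, linear and one-to-one. Hence there is a symmetric positive definite matrix $\mathbf M_d$ such that $\langle S_du,S_dv\rangle_{\mathcal H^m}=u^T\mathbf M_dv$.*

*Proof.* The form
$$a(h,g)=\frac1N\sum_{t\in\tau_d}h(t)g(t)+\lambda_d\int_0^1D^mh\,D^mg$$
is an equivalent inner product on $\mathcal H^m$. Indeed, write $h=p+q$, where $p$ is the Taylor polynomial of degree $m-1$ at $0$. Then $\|D^mh\|_{L^2}$ controls $q$. So $a(h,h)^{1/2}$ also controls the values of $p$ on $\tau_d$, and these determine $p$.

By the Riesz theorem, there is a unique $s$, linear in $u$, such that $a(s,g)=\frac1N\sum_tu_tg(t)$ for all $g$. Criterion (2) equals $a(h-s,h-s)$ plus a constant, so $S_du=s$. If $s=0$, taking for $g$ a polynomial that interpolates $u$ gives $u=0$. ∎

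### 2.2 Consistency of the differentiation kernel

As in [18], the kernel $K_\gamma^N(u,v)$ on $\mathbb R^N$ is a function of $\langle u,u\rangle$, $\langle u,v\rangle$ and $\langle v,v\rangle$. It may change with $d$. The same formula on $L^2\times\mathbb R^m$ is denoted by $K_\gamma^\infty\otimes K_\gamma^m$. For the Gaussian kernel $e^{-\gamma\|u-v\|^2}$, this is the product of the Gaussian kernels of the two factors.

**Theorem 1** (Theorem 2 of [18], with the corrections of Section 2.3). *The SVM on $(D^mS_d\mathbf x_i,(B^jS_d\mathbf x_i)_j)_i$ with kernel $K_\gamma^\infty\otimes K_\gamma^m$ coincides with the SVM on $(\mathbf x_i)_i$ with kernel $K_\gamma^N(\mathbf M_d^{1/2}u,\mathbf M_d^{1/2}v)$. Call this classifier $\phi_{n,d}$, and suppose that:*

**Assumption on the grids:** *$\bigcup_d\tau_d$ is dense in $[0,1]$;*

**Assumption on the curves:** *there is a constant $A$ such that $\sup_t|X(t)|\le A$ almost surely;*

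**Assumption on the kernel:** *$K_\gamma^N$ is universal;*

**Assumptions on the parameters:** *for each $d$, $\lambda_d>0$, $\lim_n nC_{n,d}=+\infty$ and $\lim_nC_{n,d}=0$.*

*Then*
$$\lim_{d\to+\infty}\ \lim_{n\to+\infty}L\phi_{n,d}=L^*,$$
*where the inner limit exists in mean, and hence in probability.*

*Proof.* **Equivalence.** By Lemma 2, the vectors of $L^2\times\mathbb R^m$ built from $u$ and $v$ have inner product $\langle\mathbf M_d^{1/2}u,\mathbf M_d^{1/2}v\rangle$. The two kernels therefore agree on every pair of curves. They define the same optimization problem and the same classifiers.

**Limit in $n$.** The discretized curve $\mathbf X$ lies in $[-A,A]^N$. Since $\mathbf M_d^{1/2}$ is a homeomorphism, the kernel is universal on this cube. Let $L_d^*$ be the Bayes error of $(\mathbf X,Y)$. Proposition 1 gives $\mathbb E\,L\phi_{n,d}\to L_d^*$. As $L\phi_{n,d}\ge L_d^*$, this is convergence in mean.

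**Limit in $d$.** Let $k_t\in\mathcal H^m$ represent evaluation at $t$, and let $P_d$ be the orthogonal projection onto the span of $\{k_t:t\in\tau_d\}$. Then $P_dx$ is a linear function of the values $\langle x,k_t\rangle_{\mathcal H^m}=x(t)$, $t\in\tau_d$. The spans increase, and a function orthogonal to all of them vanishes on a dense set, so it is zero. Thus $P_dx\to x$ for every $x$.

For a continuous $g:\mathcal H^m\to[-1,1]$, the classifier $\operatorname{Sign}(g\circ P_d)$ depends only on the discretization. Lemma 1 and dominated convergence give
$$0\le L_d^*-L^*\le R(g\circ P_d)-2L^*\xrightarrow[d\to\infty]{}R(g)-2L^* .$$
By Lemma 1 again, the last quantity can be made arbitrarily small. ∎

### 2.3 Comparison with the original statement

Theorem 1 drops several hypotheses of [18]: the independence of the $B^j$ from the evaluations, the existence of a smooth limit distribution $F$ of the grid points, both conditions on $\lambda_d$, and the bound on covering numbers. The remaining differences are as follows.

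**The kernel.** The matrix is printed as $\mathbf M_d^{-1/2}$ in [18]. Lemma 2 calls for $\mathbf M_d^{1/2}$, in agreement with [13]. Consistency holds with either, because the proof uses only that the kernel applied to the discretizations is universal. It also holds if $\otimes$ is read as a pointwise product for a non-Gaussian kernel, since products of universal kernels are universal by the Stone–Weierstrass theorem. With that reading, however, the two kernels in the theorem need not be equal.

**The grids.** Density holds whenever the limit distribution function $F$ is strictly increasing, and in particular for the dyadic grids of [18]. Smoothness of $F$ alone does not imply it, as the quantiles of a smooth $F$ that is constant on $[1/2,1]$ show. Density is necessary. If all the grids miss an open interval, take a nonzero smooth $h$ supported there, a uniform sign $Y$, and $X=Yh$. Then $L^*=0$, while $L\phi_{n,d}=1/2$.

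**The lower bound on $C$.** The printed condition is $C_{n,d}=\mathcal O(n^{1-\beta_d})$, which allows $C=n^{-2}$. With this value, take the Gaussian kernel, $\mathbb P(Y=1)=2/3$, and $X$ equal to the constant function $Y$. Since $\|w_n\|\le n^{-1/2}$, an SVM that classifies both possible curves correctly has $|f_n|\le2n^{-1/2}$ on them, so $J(w_n,b_n)\ge1-2n^{-1/2}$. But $J(0,1)\to2/3$. Hence $L\phi_{n,d}\ge1/3$ with probability tending to one, although $L^*=0$. A lower bound on $C$ is therefore needed, and $nC\to\infty$ is the usual one.

**The exponent.** The theorem of [15], from which the condition on $C$ is drawn (see [17]), has the rate $n^{\beta-1}$ with $0<\beta<1/\nu$, for covering numbers $\mathcal O(\epsilon^{-\nu})$. Here $\nu\ge1$, because the image of a cube in the feature space is connected and is not a point. So $C\to0$, and Theorem 1 covers this whole range. It also covers the reading in which $n^{1-\beta_d}$ bounds the weight $nC$ of the *average* loss.

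One may finally take the printed exponent at face value and let $C$ grow. The conclusion then remains true for the Gaussian kernel, but fails for the general kernels of [18].

**Proposition 2.**

*(i) For the Gaussian kernel, Theorem 1 holds with $C_{n,d}\to0$ replaced by $C_{n,d}=\mathcal O(n^{p_d})$, for any $p_d$.*

*(ii) The kernel $e^{-\|u-v\|}$ is universal and has polynomial covering numbers. For this kernel and $m=3$, there are a pair $(X,Y)$ with $X$ bounded and a constant $c>0$ such that $\liminf_n\mathbb E\,L\phi_{n,d}\ge L^*+c$ for every $d$, whenever $C_{n,d}=n^{1-\beta_d}$ with $0<\beta_d<2/3$.*

*Proof of (i).* By (1), it suffices to show that $\mathbb E\Delta_n\to0$ on a bounded subset of $\mathbb R^N$. We use the small entropy of Gaussian classes, an idea found in [20]. Take
$$\psi(u)=e^{-\gamma\|u\|^2}\Bigl((2\gamma)^{|\alpha|/2}u^\alpha/\sqrt{\alpha!}\Bigr)_{\alpha\in\mathbb N^N}.$$
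With $s=2\gamma\|u\|^2$, the coordinates with $|\alpha|\ge k$ have total squared norm $e^{-s}\sum_{j\ge k}s^j/j!\le s^k/k!$. For $k=\lceil\log n\rceil$, this decays faster than any power of $n$, whereas $r=\sqrt{nC}$ grows at most polynomially.

Delete these coordinates of $w$. Round $b$ and the at most $k^N$ remaining coordinates to multiples of $1/n$. This moves the functions of $\mathcal G$ uniformly by $o(1)$, into a set $\mathcal G'$ with $\log|\mathcal G'|=\mathcal O((\log n)^{N+1})$. By Hoeffding's inequality,
$$\mathbb P\Bigl(\max_{\mathcal G'}(R-R_n)>\epsilon\Bigr)\le|\mathcal G'|\,e^{-n\epsilon^2/2}\to0 .$$
Since $0\le\Delta_n\le2$, we get $\mathbb E\Delta_n\to0$. ∎

*Proof of (ii).* We adapt to classification the argument of Rakhlin and Zhai [10]. On $\mathbb R^N$, the Fourier transform of the kernel is proportional to $(1+\|\omega\|^2)^{-(N+1)/2}$. The functions $f_{w,0}$ thus form the Sobolev space of order $(N+1)/2$, with an equivalent norm. This gives universality. The covering numbers are polynomial because $\|\psi(u)-\psi(v)\|^2\le2\|u-v\|$.

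Let $X$ be the polynomial of degree at most $2$ whose coordinates $U$, in an $\mathcal H^3$-orthonormal basis of such polynomials, are uniform on $[0,1]^3$. Let $Y$ be independent of $X$, with $\mathbb P(Y=-1)=1/3$. Splines reproduce these polynomials. So for every $d$, $\phi_{n,d}$ is the SVM on the points $(u_i,y_i)$ with the same kernel on $\mathbb R^3$, and
$$L\phi_{n,d}-L^*=\tfrac13\operatorname{vol}\{u\in[0,1]^3:f_n(u)<0\}.$$

Put $\delta_i=\min_{j\ne i}\|u_i-u_j\|$. Then $\mathbb P(\delta_i\le s)\le5ns^3$, and so $\mathbb E\delta_i^{-1}=\mathcal O(n^{1/3})$. Fix a smooth $\theta$ supported in the open ball of radius $1/2$, with $\theta(0)=1$. The terms of $\sum_iy_i\theta((\cdot-u_i)/\delta_i)$ have disjoint supports. This function has zero loss, and its squared Sobolev norm of order $2$ is $\mathcal O(\sum_i\delta_i^{-1})$. By optimality,
$$\mathbb E\|w_n\|^2=\mathcal O(n^{4/3}),\qquad\mathbb E\sum_i\xi_i=\mathcal O(n^{4/3}/C)=o(n).$$

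Let $V_i$ be the ball with centre $u_i$ and radius $\rho=\epsilon n^{-1/3}$. Starting from the indices with $y_i=-1$, discard in turn:

- those with $\xi_i>1/2$ or $V_i\not\subset[0,1]^3$, whose expected number is $o(n)$;
- those with $\delta_i\le2\rho$, whose expected number is at most $40\epsilon^3n$;
- those for which $f_n$ is not uniformly within $1/5$ of an affine function on $V_i$.

After the second step the balls are disjoint. The Sobolev–Poincaré inequality in $\mathbb R^3$ reads
$$\inf_{p\text{ affine}}\ \sup_{V_i}|f_n-p|^2\le c_0\,\rho\int_{V_i}\|\nabla^2f_n\|^2 ,$$
with $c_0$ an absolute constant. The third step therefore removes $\mathcal O(\rho\,\mathbb E\|w_n\|^2)=\mathcal O(\epsilon n)$ indices on average.

For a small absolute constant $\epsilon$ and large $n$, at least $n/4$ indices remain on average. For each of them, $f_n(u_i)\le-1/2$. The affine approximation is then at most $-3/10$ at $u_i$, and hence on half of $V_i$. On that half, $f_n<0$. It follows that
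$$\mathbb E\,L\phi_{n,d}-L^*\ge\frac13\cdot\frac n4\cdot\frac{2\pi}3\rho^3=\frac{\pi\epsilon^3}{18}.\qquad∎$$
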